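# Sharp approximation rates of deep ReLU neural networks on smooth manifolds, uniformly in the ambient dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Labate and Shi showed that ReLU networks of width $N$ and depth $L$ approximate $\beta$-Hölder functions, $\beta\le1$, on a $d$-dimensional manifold in $\mathbb R^D$ with an error that does not depend on $D$. Their exponent involves an effective dimension larger than $19{,}872\,d$. We determine the best $D$-independent rate on manifolds of given reach and volume, for every $\beta>0$. For $\beta\le2$ and weights bounded by one, it is exactly $(N^2L^2\log N)^{-\beta/d}$. For $\beta>2$ it is

$$(NL)^{-2\beta/d}+N^{-\frac12-\frac{\min\{\beta-1,2\}}d}(NL)^{-4/d}+N^{-\frac{\min\{\beta-2,2\}}d}(NL)^{-8/d},$$

up to a power of $N^{1/L}\log(NL)$. In particular, wide networks attain the optimal $d$-dimensional rate uniformly in $D$ when $\beta<\min\{3+d/4,5\}$, and they fail to do so above this value. For networks of fixed width the threshold is $2$.

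*Keywords:* Approximation theory, deep neural network, Hölder continuity, manifold learning, random projection

## 1. Introduction

The manifold hypothesis is a common explanation of why deep Neural Networks (NNs) escape the curse of dimensionality. It asserts that data in $\mathbb R^D$ lie on a manifold $\mathcal M$ of dimension $d\ll D$. Beginning with Shaham et al. [2], many authors have proved approximation rates whose exponent involves $d$ in place of $D$. The constants in these results usually grow with $D$.

Labate and Shi [1, Theorem 1] removed $D$ from the estimate. For a $\beta$-Hölder function $f$ on $\mathcal M$, with $\beta\le1$, they constructed a ReLU network $\phi$ with $L$ hidden layers of width $N$ such that

$$\|f-\phi\|_{L^\infty(\mathcal M)}\le C\,(N^2L^2\log N)^{-\beta/d_e},\tag{1}$$

where $C$ is independent of $D$. Here $d_e>19{,}872\,d$ depends on the reach and volume of $\mathcal M$, and the weights of $\phi$ grow with $N$ and $L$.

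In this paper we ask for the best estimate of this kind. Our answer has three parts.

* We replace $d_e$ by $d$ in (1), with all weights in $[-1,1]$, for every $\beta\le2$. The resulting bound is optimal up to a constant.
* We prove the same bound beyond $\beta=2$, up to an explicit threshold that depends on the ratio $\log L/\log N$. This is possible even though the reach controls only two derivatives of the manifold.
* Above the threshold we show that the bound is false, and we find the rate that replaces it.

The mechanism is as follows. A network can store the manifold down to a resolution of about $h=(NL)^{-2/d}$. The unresolved displacement has size $h^2$, and the network sees it only through the $N$ linear forms of its first layer. The gradient and the Hessian of $f$, acting on this displacement, each produce one additional term in the rate.

Sec. 2 fixes the notation. Sec. 3 reviews earlier work and states the theorems, and Sec. 4 proves them.

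## 2. Notation and Definitions

We write $|\cdot|$ for the Euclidean norm of a vector and for the induced operator norm of a linear or multilinear map. The $k$-th derivative of $f$ is $\nabla^kf$. We put $[n]=\{1,\dots,n\}$ and $\varrho(t)=t_+=\max\{t,0\}$, and we let $\operatorname{sgn}t$ be $1$ for $t>0$ and $-1$ otherwise.

The parameters $d\in\mathbb N$ and $\beta,\tau,V>0$ are fixed. **Unless stated otherwise, the constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $d,\beta,\tau,V$.**

**Definition 1 (Hölder norm).** Let $r=\lceil\beta\rceil-1$. For a $C^r$ function on a Euclidean space or a cube, set

$$\|f\|_\beta=\max\Big\{\max_{0\le k\le r}\sup_x|\nabla^kf(x)|,\ \sup_{x\ne y}\frac{|\nabla^rf(x)-\nabla^rf(y)|}{|x-y|^{\beta-r}}\Big\}.$$

**Remark 1.** For $\beta\le1$, a bounded $\beta$-Hölder function on $\mathcal M$ extends to $\mathbb R^D$ with the same norm, by McShane's formula and truncation. Thus the functions treated in [1] are covered.

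For $\beta>1$, bounding each partial derivative separately would not allow any estimate uniform in $D$. Indeed, let $g$ be a smooth compactly supported function with $|g|\le1$. Replace each of its variables by $n^{-1/2}$ times a sum of $n$ new variables. This reproduces $g$ on an isometric copy of its domain, while all partial derivatives of positive order tend to zero as $n\to\infty$.

**Remark 2.** For $0<\delta\le1$ we have $\|\delta^\beta g(\cdot/\delta)\|_\beta\le\|g\|_\beta$. The norm of a finite sum of functions with disjoint supports is at most twice the largest of their norms. We fix a smooth cutoff $\psi(x)=\psi_0(|x|^2)$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Its derivatives are bounded independently of the dimension of $x$.

**Definition 2 (Manifold class).** $\mathfrak M$ is the class of smooth, compact, connected $d$-dimensional submanifolds $\mathcal M\subset\mathbb R^D$ without boundary that contain $0$, have reach at least $\tau$, and have volume at most $V$. The dimension $D$ is arbitrary.

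**Definition 3 (Neural network class).** A network of depth $L$ is a map $\phi=T_{L+1}\circ\varrho\circ T_L\circ\dots\circ\varrho\circ T_1$, where the $T_l$ are affine. Its *width* is the largest size of a hidden layer. If $B_l$ is the largest absolute value of a coefficient of $T_l$, its *scale* is $\max_lB_l$ and its *gain* is $\prod_l\max\{1,B_l\}$. We denote by $\mathcal F_D(N,L,B)$ the set of networks $\mathbb R^D\to\mathbb R$ with width, depth and scale at most $N$, $L$ and $B$.

We use concatenations, parallelizations and identity networks as in [1, Sec. 2].

**Definition 4 (Worst-case error).** We set

$$\mathcal E(N,L,B)=\sup_{D}\ \sup_{\mathcal M\in\mathfrak M,\ \mathcal M\subset\mathbb R^D}\ \sup_{\|f\|_\beta\le1}\ \inf_{\phi\in\mathcal F_D(N,L,B)}\|f-\phi\|_{L^\infty(\mathcal M)},$$

where $f$ ranges over functions on $\mathbb R^D$.

## 3. Main Theorems

Earlier results on manifolds fall into two groups.

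The first group works with charts or coverings. It includes Chen et al. [3], Schmidt-Hieber [4], Nakada and Imaizumi [5] and the exact-manifold result of Jiao et al. [6]. Recently, Nagler and Langer [7] obtained the error $O((NL)^{-2\beta/d})$ for every $\beta$ on sets of Minkowski dimension $d$, with width $O(N)$ and depth $O(L+L\sqrt{\log L/\log N})$. These results have the intrinsic exponent, but their constants depend on $D$.

The second group first applies a Johnson–Lindenstrauss map, such as that of Eftekhari and Wakin [8]. It includes Cai et al. [9], Shen et al. [10] and Labate and Shi [1]. This approach gives (1), in which the target dimension of the map enters the exponent.

The benchmark for both groups is the rate $(N^2L^2\log N)^{-\beta/d}$ on $[0,1]^d$. It is due to Shen et al. [11] for $\beta\le1$ and to Nagler [12] for all $\beta$.

To state our results, put $\Lambda=N^{1/L}\log_2(NL)$ and $\gamma_k=\min\{\beta-k,2\}$ for $k=1,2$. Define $\mathcal R(N,L)=0$ if $\beta\le2$, and

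$$\mathcal R(N,L)=N^{-\frac12-\frac{\gamma_1}d}(NL)^{-\frac4d}+N^{-\frac{\gamma_2}d}(NL)^{-\frac8d}\qquad\text{if }\beta>2.\tag{2}$$

**Theorem 1.** *For every $\beta>0$ there is a constant $C$ such that, for all $N,L\ge C$,*

$$\mathcal E(N,L,1)\le C\,(N^2L^2\log N)^{-\beta/d}+\Lambda^C\,\mathcal R(N,L).$$

Every term of this bound is needed.

**Theorem 2.** *Assume $V>\operatorname{vol}(\mathbb S^d)\,\tau^d$. For all $N,L\ge2$,*

$$\mathcal E(N,L,1)\ge c\,(N^2L^2\log N)^{-\beta/d},$$

$$\mathcal E(N,L,\infty)\ge c\,\big(N^2L^2\log(NL)\big)^{-\beta/d}+c\,\big(\log(NL)\big)^{-10/d}\,\mathcal R(N,L).$$

The assumption on $V$ says that $\mathfrak M$ contains a sphere of radius larger than $\tau$.

We next compare the terms. Let $\beta>2$ and $\sigma=\log N/\log(N^2L^2)$. Then $\mathcal R=(NL)^{-2\beta_1/d}+(NL)^{-2\beta_2/d}$, where

$$\beta_1=2+\sigma(d/2+\gamma_1),\qquad\beta_2=4+\sigma\gamma_2.$$

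Both numbers increase with $\sigma$, and $L\le N^\theta$ is equivalent to $\sigma\ge1/(2+2\theta)$. At $\sigma=1/(2+2\theta)$, the difference $\min\{\beta_1,\beta_2\}-\beta$ has the same sign as $\beta^*(\theta)-\beta$, where

$$\beta^*(\theta)=\min\Big\{2+\frac{d+2}{2+4\theta},\ \ 2+\frac{d+4}{4+4\theta},\ \ 4+\frac1{1+\theta}\Big\}.$$

A positive power of $NL$ absorbs $\Lambda^C$ once $L$ is large. Hence the theorems imply the following.

**Corollary 1.** *Assume $V>\operatorname{vol}(\mathbb S^d)\tau^d$, and allow the constants to depend on $\theta\ge0$.*

1. *If $\beta\le2$, then $\mathcal E(N,L,1)\asymp(N^2L^2\log N)^{-\beta/d}$ for all $N,L\ge C$.*
2. *If $\beta<\beta^*(\theta)$, the same holds for all $N,L\ge C$ with $L\le N^\theta$.*
3. *If $\beta>\beta^*(\theta)$, then $\mathcal E(N,L,\infty)\ge c\,(NL)^{-2\beta/d+c}$ for all $N,L\ge2$ with $L\ge N^\theta$.*

**Remark 3.** The function $\beta^*$ decreases continuously from $\min\{3+d/4,5\}$ to $2$. So the first value is the threshold for logarithmic depth and for sufficiently large fixed depth, and the second is the threshold for fixed width. There is no conflict with [7], because the manifolds that produce $\mathcal R$ have an ambient dimension that grows with the network.

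**Remark 4.** The two theorems determine the contribution of $\mathcal R$ only up to a power of $\Lambda$. This factor is polylogarithmic when $L\ge\log N$. We do not decide whether the optimal rate holds with a constant factor at $\beta=\beta^*(\theta)$.

## 4. Proofs of the theorems

### 4.1. Proof of Theorem 1

We use the following result on the cube.

**Theorem 3** (Nagler [12, Theorem 3.1]). *Let $F:[0,1]^d\to\mathbb R$ satisfy $\|F\|_\beta\le1$. For all $N\ge2$ and $L\ge1$, some network of width $O(N)$, depth $O(L)$ and scale $O(1)$ approximates $F$ uniformly within $C(N^2L^2\log N)^{-\beta/d}$.*

For $\beta\le2$, Theorem 1 will follow from this result and from charts that are controlled independently of $D$. Most of the work concerns $\beta>2$.

Let $\Pi_x$ be the orthogonal projector onto the tangent space of $\mathcal M$ at $x$. By Federer [13, Theorem 4.18], $\mathcal M$ has reach at least $\tau$ if and only if

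$$|(I-\Pi_x)(y-x)|\le|y-x|^2/(2\tau)\qquad(x,y\in\mathcal M).\tag{3}$$

In that case, the tangent variation bound of Boissonnat et al. [14] gives

$$|\Pi_x-\Pi_y|\le|x-y|/\tau.\tag{4}$$

**Lemma 1 (Charts).** *There are constants $r_0,K>0$ such that every $\mathcal M\in\mathfrak M$ lies in the ball $B(0,K)$ and has an $r_0$-net $\{p_i\}\subset\mathcal M$ of at most $K$ points with the following property. For each $i$ there are an affine map $U_i:\mathbb R^D\to\mathbb R^d$ with coefficients bounded by $K$, and a smooth map $X_i:[0,2]^d\to\mathcal M$ with $|\nabla X_i|,|\nabla^2X_i|\le K$, such that*

$$U_ix\in[\tfrac12,1]^d\quad\text{and}\quad X_i(U_ix)=x\qquad\text{for }x\in\mathcal M,\ |x-p_i|\le2r_0.$$

**Proof.** By scaling, assume $\tau=1$. Fix $p\in\mathcal M$, let $\mathcal U=\{x\in\mathcal M:|x-p|<1/4\}$, and let $\pi(x)=\Pi_p(x-p)$. For $x,y\in\mathcal U$, (3) and (4) give $|(I-\Pi_p)(y-x)|\le|y-x|/2$. Therefore $|\pi(x)-\pi(y)|\ge|x-y|/2$, and $\pi$ is a diffeomorphism of $\mathcal U$ onto an open subset of the tangent space, with a 2-Lipschitz inverse $Y$.

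Since $|x-p|\le2|\pi(x)|$ and $\mathcal M$ is compact, the set $\pi(\mathcal U)\cap B(0,1/8)$ is also closed in the open ball $B(0,1/8)$. Hence $Y$ is defined on this whole ball.

Let $x=Y(u)$ and $x'=Y(u')$. For a unit vector $\xi$, put $v=\nabla Y(u)\xi$ and $v'=\nabla Y(u')\xi$. Since $\Pi_p(v-v')=0$, we have $|\Pi_x(v-v')|\le|v-v'|/4$. Moreover,

$$|(I-\Pi_x)(v-v')|=|(\Pi_{x'}-\Pi_x)v'|\le4|u-u'|.$$

It follows that $|\nabla^2Y|\le16/3$.

Identify the tangent space with $\mathbb R^d$, let $\mathbf 1=(1,\dots,1)$, and take

$$r_0=\frac1{200\sqrt d},\qquad Ux=\tfrac34\mathbf 1+16\sqrt d\,\pi(x),\qquad X(u)=Y\Big(\frac{u-\frac34\mathbf 1}{16\sqrt d}\Big).$$

The projection of $\mathcal M\cap B(p,r_0/2)$ contains a ball of radius $r_0/4$, so this set has volume at least $c$. A maximal $r_0$-separated subset of $\mathcal M$ therefore has $O(1)$ points. By connectedness, $\mathcal M$ has diameter $O(1)$. □

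The next lemma is the usual homogeneity argument (see, e.g., [12]).

**Lemma 2 (Rescaling).** *Suppose a network has $k$ outputs and gain $\Gamma\le N^p$, with $p\in\mathbb N$. It can be realized with scale $N$ by appending $p$ layers of width $2k$, and with scale $1$ by appending $p$ layers of width $2kN$.*

**Proof.** Put $B'_l=\max\{1,B_l\}$. Divide the $l$-th matrix by $B'_l$ and the $l$-th bias by $B'_1\cdots B'_l$. The new network has scale at most $1$ and computes $\phi/\Gamma$. Now multiply the positive and negative parts of its outputs $p$ times by $\Gamma^{1/p}\le N$. To keep the scale at $1$, perform each multiplication as a weighted sum of $N$ copies. □

Let $N,L\ge2$. We use three abbreviations.

* A quantity is *moderate* if it is bounded by $(NL)^{O(1)}$.
* A *module of width $k$* is a network with $O(k)$ outputs, width $O(k)$, depth $O(L)$ and scale at most $N$.
* A function is *computable with width $k$* if, for every fixed $p$, some module of width $k$ approximates it within $(NL)^{-p}$. The implied constants may depend on $p$. We only use $p=O(1)$.

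By Lemma 2, the condition on the scale of a module may be replaced by a gain of $N^{O(L)}$. Since $NL\le N^L$, affine maps with moderate coefficients are modules. Set $w=\lceil N^{1/L}\rceil$, so that $2\le w\le N$ and $w^{2L}\ge NL$. The following constructions go back to Yarotsky [15] and Lu et al. [16].

**Lemma 3.** *Let $n\ge2$ be moderate.*

*(a) The product of two numbers in $[-n,n]$ is computable with width $w$.*

*(b) A module of width $w$ computes $\operatorname{dist}(t,\mathbb Z)$ exactly on $[0,n]$.*

*(c) A module of width $w$ computes $\lfloor t\rfloor$ exactly for all $t\in[0,n)$ with $t-\lfloor t\rfloor\le1-1/n$.*

**Proof.** On $[0,1]$, the function $Z_w(t)=\operatorname{dist}(wt,2\mathbb Z)$ needs one hidden layer of width $w$ and scale $O(w)$. Its $l$-fold iterate is $Z_{w^l}$. After affine rescaling, this gives (b).

Let $g(t)=t(1-t)$, and let $g_w$ be its piecewise linear interpolant at the multiples of $1/w$. Then $g=g_w+w^{-2}g\circ Z_w$. Iterating this identity $l=O(L)$ times computes $g$ within $w^{-2l}$. Affine rescaling and polarization give (a).

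For (c), let $\chi(t)=\varrho(nt+1)-\varrho(nt)$ and $l_0=\lceil\log_wn\rceil$. For $l=l_0-1,\dots,0$, replace $t$ by

$$t-w^l\sum_{a=1}^{w-1}\chi(t-aw^l).$$

Each step removes one base-$w$ digit, and the fractional part remains at the end. We have $l_0=O(\min\{L,\log(NL)\})$. Considering $L\le N$ and $L>N$ separately gives $l_0\log(NL)=O(L\log N)$, so the gain is $N^{O(L)}$. □

For $h\in(0,1]$, define

$$\Omega_h=\{u\in[0,1]^d:\operatorname{dist}(u_\nu,h\mathbb Z)\ge h/8\text{ for all }\nu\}.$$

When $N\ge\Lambda$, put $L'=\lceil L/\log_2(NL)\rceil$, and let $j_0$ and then $J$ be the largest integers such that

$$m:=2^{j_0d}\le N/\Lambda,\qquad2^{Jd}\le m^2LL'.$$

With $h=2^{-J}$, we have

$$J\ge2j_0,\qquad m\asymp N/\Lambda,\qquad c(NL)^2\Lambda^{-3}\le h^{-d}\le(NL)^2,\qquad(J+1)mw=O(N).\tag{5}$$

A map on $[0,1]^d$ has *level $j$* if it is a polynomial of degree $O(1)$ on each dyadic cube of side $2^{-j}$. The next lemma combines bit extraction [17, 18] with memorization of vector-valued data (cf. [19]).

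**Lemma 4.** *Let $N\ge\Lambda$ and $0\le j\le J$, and let $k$ divide $m$. For $u\in\Omega_h$, the following are computable with width $mw$:*

*(a) $v(u)$, where $v$ is a moderate $\mathbb R^k$-valued map of level $j$ and $k2^{jd}\le2^{Jd}$;*

*(b) $G(u)x$, as a function of $(u,x)$, where $G$ is a moderate $\mathbb R^{k\times D}$-valued map of level $j$, both $D$ and $|x|$ are moderate, and $k2^{jd}\le m$.*

**Proof.** By Lemma 3(c), we can compute the integers $\lfloor2^ju_\nu\rfloor$ exactly, and hence an index $\iota\in\{0,\dots,2^{jd}-1\}$ of the cube containing $u$. Since $2^j$ is moderate, so are all polynomial coefficients.

For (b), write $G(u)x=\sum_Q\sum_\alpha\mathbf 1_Q(u)\,u^\alpha G_{Q,\alpha}x$, where $Q$ runs over the cubes. The first affine map computes the $O(m)$ coordinates of the vectors $G_{Q,\alpha}x$. The indicators have the form $\varrho(1-|\iota-a|)$. There remain $O(m)$ products with $O(1)$ factors each, and Lemma 3(a) applies.

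For (a), it suffices to retrieve the coefficient vector of one monomial, normalized affinely to lie in $[0,1)^k$. Since $2^{jd}\le m\cdot(m/k)\cdot L\cdot L'$, three integer divisions split $\iota$ into digits

$$\iota_1<m,\qquad\iota_2<m/k,\qquad\iota_3<L,\qquad\iota_4<L'.$$

These divisions are exact by Lemma 3(c).

We first retrieve an arbitrary table $\vartheta(\iota_1,\iota_2,\iota_3)\in[0,1]^k$. Compute and carry the $m$ indicators $\mathbf 1\{\iota_1=a_1\}$ and the $m/k$ numbers $|\iota_2-a_2|$. In round $a_3=0,\dots,L-1$, obtain $|\iota_3-a_3|$ from a counter that decreases by one per round. Then evaluate the $m$ neurons

$$\varrho\Big(\sum_{a_1}\vartheta_\nu(a_1,a_2,a_3)\mathbf 1\{\iota_1=a_1\}-|\iota_2-a_2|-|\iota_3-a_3|\Big),\qquad0\le a_2<m/k,\ \nu\in[k],$$

and add each to the $\nu$-th of $k$ accumulators. Only $(a_2,a_3)=(\iota_2,\iota_3)$ contributes, so the result is $\vartheta(\iota_1,\iota_2,\iota_3)$. If $L'=1$, we are done.

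If $L'>1$, then $L'\log_2(NL)\le2L$. Round each coefficient to $O(\log(NL))$ binary digits. For fixed $(\iota_1,\iota_2,\iota_3,\nu)$, concatenate the digits of the $L'$ coefficients into a string $\kappa_1,\kappa_2,\dots$ of length $O(L)$, and store $\vartheta=\sum_l\kappa_l4^{-l}$. Then

$$\kappa_1=\varrho(8\vartheta-1)-\varrho(8\vartheta-2),$$

and $4\vartheta-\kappa_1$ encodes the rest of the string. Thus constant width and depth $O(L)$ suffice to produce the rounded coefficients $y_0,y_1,\dots$ in turn. Using a counter again, we accumulate $\sum_a\varrho(y_a-|\iota_4-a|)=y_{\iota_4}$. We run $k$ such decoders in parallel. All repeated layers have scale $O(1)$, so the gain is $N^{O(L)}$. □

For a map $v$ that is $C^1$ on each dyadic cube of side $h=2^{-J}$, let $\|v\|_*=\sup(|v|+h|\nabla v|)$. We need the following inner-product estimate for the random sign matrices of Achlioptas [20]. It holds for every target dimension $k$, and is proved in Appendix A.

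**Lemma 5.** *Let $k\ge1$, and let at most three pairs $(v,v')$ of such maps with values in $\mathbb R^D$ be given. There is a $k\times D$ matrix $A$ with entries $\pm k^{-1/2}$ such that, for each pair,*

$$\sup_u|\langle(A^TA-I)v(u),v'(u)\rangle|\le C(J+1)^2k^{-1/2}\|v\|_*\|v'\|_*.$$

We can now treat a single chart. This is the main step of the proof.

**Proposition 1.** *Let $N\ge2$ and $L\ge3(\beta+1)$. There is $h\in(0,1]$, depending only on $N,L,d,\beta$ and with $1/h$ moderate, for which the following holds. Let $X:[0,1]^d\to\mathbb R^D$ be smooth with $|X|,|\nabla X|,|\nabla^2X|\le K$, and let $\|f\|_\beta\le1$. Then some module $\phi(u,x)$ of width $N$ satisfies*

$$|\phi(u,X(u))-f(X(u))|\le\varepsilon:=C(N^2L^2\log N)^{-\beta/d}+\Lambda^C\mathcal R(N,L)\qquad(u\in\Omega_h).$$

**Proof.** After some reductions, we build a quadratic model of $f$ across scales, compress each scale by a random projection, and implement the result.

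*Step 1: reductions.* If $\beta\le2$, then $\|f\circ X\|_\beta\le C$ and Theorem 3 applies, with $h=1$. If $\beta>2$ and $N<\Lambda$, we use this case with smoothness $2$. It gives the error $C(NL)^{-4/d}\le\Lambda^C\mathcal R$. We may therefore assume $\beta>2$ and $N\ge\Lambda$, and we use the parameters in (5).

We may also assume that $D$ is moderate. Let $\varepsilon_0=(NL)^{-3\beta/d}$. Let the rows of $W$ be an orthonormal basis of a subspace of dimension $O(\varepsilon_0^{-d})$ that contains the values of $X$ on an $\varepsilon_0$-net of the cube. Then $|X-W^TWX|\le K\varepsilon_0$. Replacing $(X,f)$ by $(WX,f\circ W^T)$ preserves the hypotheses and changes $f\circ X$ by at most $K\varepsilon_0$. Merging $W$ into the first layer multiplies the gain by a moderate factor.

*Step 2: a quadratic model.* Let $H=(\nabla^2f)\circ X$. On each dyadic cube of side $2^{-j}$, define the following Taylor polynomials at its center:

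* $\ell_j$, of degree $1$, for the map $X$;
* $a_j$, of degree $r-1$, for the map $(\nabla f)\circ\ell_j$;
* $H_j$, of degree $\lceil\gamma_2\rceil-1$, for the map $H$.

The map $\ell_j$ is affine with bounded slope on each cube, and $H$ has bounded $\gamma_2$-Hölder norm. Hence

$$\|X-\ell_j\|_*\le C4^{-j},\qquad|\nabla f(\ell_j)-a_j|\le C2^{-j(\beta-1)},\qquad|H-H_j|\le C2^{-j\gamma_2}\tag{6}$$

for $0\le j\le J$. Since $2\min\{\beta-2,1\}\ge\gamma_2$, we also have

$$|\nabla^2f(y)-H(u)|\le C2^{-j\gamma_2}\qquad\text{whenever }|y-X(u)|=O(4^{-j}).\tag{7}$$

Put $s=J-j_0\ge j_0$. Set $H_i=0$ for $i<0$, and $\Delta H_i=H_i-H_{i-1}$. For $j_0\le j\le J$, define

$$b_j=a_j-\sum_{0\le i\le j-s}\Delta H_i\,(\ell_j-\ell_{s+i}),\qquad\omega_j=2^{-j(\beta-1)}+4^{-j}2^{-\gamma_2(j-s)_+}.$$

The map $b_j$ has level $j$. For $j>j_0$,

$$\Delta b_j:=b_j-b_{j-1}=a_j-a_{j-1}-H_{j-1-s}(\ell_j-\ell_{j-1}).$$

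Write $\nabla f(\ell_j)-\nabla f(\ell_{j-1})$ as an integral of the Hessian along the segment joining the two points. Then (6) and (7) give $|\Delta b_j|\le C\omega_j$. By Markov's inequality for polynomials, which extends to normed spaces by duality,

$$\|\Delta b_j\|_*\le C\omega_j,\qquad\|\Delta H_i\|_*\le C2^{-i\gamma_2}.\tag{8}$$

Suppressing the argument $u$ on the right, define

$$g(u,x)=\langle b_J,x\rangle+\frac12\sum_{i=0}^{j_0}\langle\Delta H_i(x-\ell_{s+i}),\,x-\ell_{s+i}\rangle.$$

Let $z=X-\ell_J$, so that $\|z\|_*\le Ch^2$. The matrices $\Delta H_i$ are symmetric, so the definition of $b_J$ gives

$$g(u,X)-g(u,\ell_J)=\langle a_J,z\rangle+\tfrac12\langle H_{j_0}z,z\rangle.$$

Compare this with Taylor's formula for $f$ at $\ell_J$. By (6) and (7),

$$\big|f(X)-f(\ell_J)-g(u,X)+g(u,\ell_J)\big|\le C\big(h^{\beta+1}+m^{-\gamma_2/d}h^4\big).\tag{9}$$

*Step 3: compression.* For $j_0\le j\le J$, let $k_j=2^{d\min\{j_0,J-j\}}$, and let $A_j$ be a $k_j\times D$ matrix to be chosen. Define

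$$\begin{aligned}\hat g(u,x)={}&\langle b_{j_0},x\rangle+\sum_{j=j_0+1}^J\langle A_j\Delta b_j,A_jx\rangle\\&+\frac12\sum_{j=s}^J\big\langle A_j\Delta H_{j-s}(x-\ell_j),\,A_j(x-\ell_j)\big\rangle.\end{aligned}$$

With $E_j=A_j^TA_j-I$, the difference $(\hat g-g)(u,X)-(\hat g-g)(u,\ell_J)$ equals

$$\sum_{j=j_0+1}^J\langle E_j\Delta b_j,z\rangle+\frac12\sum_{j=s}^J\Big(\langle E_j\Delta H_{j-s}z,\,X-\ell_j\rangle+\langle E_j\Delta H_{j-s}(\ell_J-\ell_j),\,z\rangle\Big).\tag{10}$$

Each $E_j$ occurs with at most three pairs of maps. By (6) and (8), the product of the $\|\cdot\|_*$ norms in each pair is at most $Ch^2\omega_j$. Choose $A_j$ by Lemma 5. Then the absolute value of (10) is at most

$$C(J+1)^3h^2\max_{j_0\le j\le J}k_j^{-1/2}\omega_j.$$

For $j_0\le j\le s$ we have $k_j^{-1/2}\omega_j\le2m^{-1/2-\gamma_1/d}$. For $s\le j\le J$, the quantity $k_j^{-1/2}\omega_j$ is a sum of two exponentials in $j$, so it is largest at an endpoint. At $j=J$ it equals $h^{\beta-1}+m^{-\gamma_2/d}h^2$. Together with (9), this gives

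$$\begin{aligned}&\big|f(X)-f(\ell_J)-\hat g(u,X)+\hat g(u,\ell_J)\big|\\&\qquad\le C(J+1)^3\big(h^{\beta+1}+m^{-1/2-\gamma_1/d}h^2+m^{-\gamma_2/d}h^4\big).\end{aligned}\tag{11}$$

By (5), the last two terms contribute at most $\Lambda^C\mathcal R$. Since $L\ge3(\beta+1)$, the first contributes at most

$$C(\log(NL))^C\,N^{1/d}(NL)^{-2(\beta+1)/d}\le C(N^2L^2\log N)^{-\beta/d}.$$

*Step 4: implementation.* On each cube of side $h$, let $T$ be the Taylor polynomial of degree $r$ of $f\circ\ell_J$ at the center. For $k\le r$, the $k$-th derivative of $f\circ\ell_J-T$ is $O(h^{\beta-k})$ on the cube, and the $r$-th derivative has bounded Hölder constant. Multiply this remainder by a rescaled smooth cutoff that is supported inside the cube and equals $1$ on its intersection with $\Omega_h$. By Remark 2, the sum $F$ of these products satisfies $\|F\|_\beta\le C$.

By (11), it suffices to approximate

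$$\hat g(u,x)+\big[T(u)-\hat g(u,\ell_J(u))\big]+F(u)$$

for $u\in\Omega_h$ and $|x|\le K$. Theorem 3 handles $F$. The bracket is a *scalar* map of level $J$, so Lemma 4(a) applies with $k=1$. The ingredients of $\hat g$ are obtained as follows.

* The vectors $A_jx$ are linear in $x$ and have $k_j\le m$ coordinates.
* The maps $A_j\Delta b_j$, $A_j\ell_j$ and $A_j\Delta H_{j-s}\ell_j$ have level $j$, and $k_j2^{jd}\le2^{Jd}$. Lemma 4(a) applies.
* For $j\ge s$, the matrix $A_j\Delta H_{j-s}$ has level $j-s$, and $k_j2^{(j-s)d}=m$. Lemma 4(b) gives $A_j\Delta H_{j-s}x$. With $k=1$, it also gives $\langle b_{j_0},x\rangle$.

All these quantities are moderate because $D$ is. Each inner product needs at most $m$ multiplications. Choosing the precision of the modules large enough, we compute $\hat g$ and the bracket within $\varepsilon_0$. The depth is $O(L)$, and the width is $O((J+1)mw)=O(N)$. The vector $x$ enters only through the first affine map. □

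**Proof of Theorem 1.** We glue the charts of Lemma 1, using shifted grids as in Kohler and Langer [21]. For each $i$ and each $\varsigma\in\{0,h/2\}^d$, apply Proposition 1 to $X_i(\cdot+\varsigma)$. Substitute $u=U_ix-\varsigma$ and clip the output to $[-1,1]$. Call the resulting network $\phi_{i,\varsigma}(x)$.

With the same $u$, define

$$q_{i,\varsigma}(x)=r_0^{-2}\sum_k\varrho\big(|x-p_i|^2-|x-p_k|^2\big)+\sum_{\nu=1}^d\varrho\big(2-8\operatorname{dist}(u_\nu/h,\mathbb Z)\big).$$

The arguments in the first sum are affine in $x$. In the second sum the distance is evaluated by the module of Lemma 3(b), which is exact for $u\in[0,1]^d$.

Let $x\in\mathcal M$. If $q_{i,\varsigma}(x)<1$, comparison with a nearest net point gives $|x-p_i|\le2r_0$. Hence $u\in[0,1]^d$, the second sum forces $u\in\Omega_h$, and $|\phi_{i,\varsigma}(x)-f(x)|\le\varepsilon$. If $q_{i,\varsigma}(x)\ge1$, then $\phi_{i,\varsigma}(x)-2q_{i,\varsigma}(x)\le-1\le f(x)$.

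Finally, $q_{i,\varsigma}(x)=0$ when $p_i$ is a nearest net point and $\varsigma$ is chosen suitably, because one of $t$ and $t-1/2$ always has distance at least $1/4$ from $\mathbb Z$. Therefore

$$\phi=\max_{i,\varsigma}\,(\phi_{i,\varsigma}-2q_{i,\varsigma})$$

satisfies $|\phi-f|\le\varepsilon$ on $\mathcal M$.

The maximum has $O(1)$ terms. By Lemma 2, $\phi\in\mathcal F_D(C_0N,C_0L,1)$ for a constant $C_0$. Applying this with $\lfloor N/C_0\rfloor$ and $\lfloor L/C_0\rfloor$ in place of $N$ and $L$ changes only the constant $C$ in $\varepsilon$. □

### 4.2. Proof of Theorem 2

We first recall the tools from learning theory.

**Lemma 6.** *The class $\{\operatorname{sgn}\phi:\phi\in\mathcal F_q(N,L,\infty)\}$ has VC dimension at most*

$$\mathrm{vc}(q):=C(qN+N^2L)L\log(qNL).$$

*Let $(x_\nu,\epsilon_\nu)\in\mathbb R^q\times\{\pm1\}$, $\nu\in[n]$, be independent random pairs, with $n\ge C\,\mathrm{vc}(q)$. With probability at least $1/2$,*

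$$\sup_\phi\Big|\frac1n\sum_\nu\big(\epsilon_\nu\operatorname{sgn}\phi(x_\nu)-\mathbb E[\epsilon_\nu\operatorname{sgn}\phi(x_\nu)]\big)\Big|\le\frac18.\tag{12}$$

The first statement is the bound $O(WL\log W)$ for networks with $W$ parameters, due to Bartlett et al. [17]. The second is the uniform law of large numbers for VC classes [22, Theorem 8.3.23]. Its proof by symmetrization and chaining uses only independence, and the labels are absorbed into the random signs. We call the two averages compared in (12) the *empirical* and the *expected correlation* of $\phi$.

Since $\mathrm{vc}(q)$ grows with the input dimension, we will also use the fact that the first layer has rank at most $N$. Fix a sphere $S\subset\mathbb R^{d+1}$ through $0$, with radius $\tau'>\tau$ and volume less than $V$.

**Lemma 7 (Manifolds through prescribed points).** *Let $m,n,n'\in\mathbb N$. There are points $p_i,p_{ijl}\in S$, for $i\in[m]$, $j\in[n]$, $l\in[n']$, and numbers*

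$$\delta\asymp m^{-1/d},\quad\lambda_1\asymp m^{-2/d},\quad\lambda_2\asymp(mn)^{-2/d},\quad\lambda_3\asymp(mnn')^{-2/d},$$

*with $\lambda_k\le\delta/2\le1/2$, that have the following properties.*

*(a) The $p_i$ are $5\delta$-separated, and $|p_{ijl}-p_i|\le\delta$.*

*(b) For any vectors $v_i,v_{ij},v_{ijl}$ in the unit ball of any $\mathbb R^q$, a translate of some member of $\mathfrak M$ contains all the points $(p_{ijl},\ \lambda_1v_i+\lambda_2v_{ij}+\lambda_3v_{ijl})$.*

**Proof.** Let $\delta_0=\min\{1,\tau'\}$. By volume comparison, there is $c_0\le1/4$ such that every cap $S\cap B(p,\rho/2)$ with $p\in S$ and $\rho\le\delta_0$ contains, for each $k$, a set of $k$ points that is $5c_0\rho k^{-1/d}$-separated. Put

$$\delta=\delta_1=c_0\delta_0m^{-1/d},\qquad\delta_2=c_0\delta_1n^{-1/d},\qquad\delta_3=c_0\delta_2(n')^{-1/d}.$$

Choose in this way points $p_i$, then $p_{ij}\in B(p_i,\delta_1/2)$, and then $p_{ijl}\in B(p_{ij},\delta_2/2)$. The balls of radius $2\delta_k$ around the points of generation $k$ are disjoint. For $k=2,3$, each of them lies within distance $\delta_{k-1}$ of its parent point.

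Let $\lambda_k=c_1\delta_k^2$, with $c_1\le1/2$, and define

$$G(p)=\lambda_1\sum_i\psi\Big(\frac{p-p_i}{\delta_1}\Big)v_i+\lambda_2\sum_{i,j}\psi\Big(\frac{p-p_{ij}}{\delta_2}\Big)v_{ij}+\lambda_3\sum_{i,j,l}\psi\Big(\frac{p-p_{ijl}}{\delta_3}\Big)v_{ijl}.$$

The graph of $G$ over $S$ contains the required points. Also $|\nabla G|,|\nabla^2G|\le\kappa:=Cc_1$, so the graph has volume at most $(1+\kappa)^d\operatorname{vol}(S)$.

For $p,p'\in S$, let $\xi$ be the component of $p'-p$ tangent to $S$ at $p$. Then $|p'-p-\xi|=|p'-p|^2/(2\tau')$. The vector $(\xi,\nabla G(p)\xi)$ is tangent to the graph, and its distance from $(p'-p,G(p')-G(p))$ is at most

$$\frac{|p'-p|^2}2\Big(\frac{1+\kappa}{\tau'}+\kappa\Big).$$

For a small constant $c_1$, the volume is at most $V$ and (3) holds. □

**Lemma 8 (Target functions).** *Let $\beta>2$ and $k\in\{1,2\}$. Let $P(z)=T(z,\dots,z)$, where $T$ is a $k$-linear map into $\mathbb R^m$ with $|T|\le1$. There are a function $f$ with $\|f\|_\beta\le1$ and a number $\mu_k\asymp m^{-\gamma_k/d}$ such that*

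$$f(p_{ijl},\lambda_1e_i,z)=\mu_kP_i(z)\qquad\text{for }|z|\le\delta,$$

*where $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.*

**Proof.** If $\beta-k\le2$, take

$$f(p,y,z)=c\,\delta^\beta\sum_i\psi\big((p-p_i)/\delta\big)\,\psi(z/\delta)\,P_i(z/\delta).$$

Otherwise take $f(p,y,z)=c\,\psi(y)\psi(z)\langle y,P(z)\rangle$. In both cases, Remark 2 and the product rule give $\|f\|_\beta\le1$ for small $c$. □

**Proof of Theorem 2.** We treat the three terms in turn. When the weights are unrestricted, translating the manifold and the function does not change the approximation error.

*Step 1: the classical term.* We follow the usual bump argument [15]. For $\epsilon\in\{\pm1\}^m$, let

$$f_\epsilon=c\,\delta^\beta\sum_i\epsilon_i\,\psi\big((\cdot-p_i)/\delta\big),$$

so that $\|f_\epsilon\|_\beta\le1$. Suppose that every $f_\epsilon$ is approximated on $S$ with error less than $c\delta^\beta/2$. Then the approximants shatter the points $p_i$. This is impossible for $m>\mathrm{vc}(d+1)$, which gives the first term for $B=\infty$.

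The $2^m$ approximants are also $c\delta^\beta$-separated on $S$. For $B=1$, changing each of the $O(N^2L)$ parameters by at most $\eta$ changes the network on $S$ by at most $N^{CL}\eta$ (cf. [1, Lemma 5]). Counting rounded networks gives

$$m\le CN^2L\,(L\log N+\log m).$$

This fails when $m$ is a large constant multiple of $N^2L^2\log N$, which proves the bound for $B=1$. From now on, $\beta>2$.

*Step 2: the gradient term.* Take $m=16N$ and $n'=1$. Choose $n$ so that $mn\asymp N^2L^2\log(NL)$ is large enough for Lemma 6 in dimension $d+1+2m$. For independent standard Gaussian vectors $\xi_{ij}\in\mathbb R^m$, set

$$x_{ij}=\Big(p_{ij1},\ \lambda_1e_i,\ \frac{\lambda_2\xi_{ij}}{10\sqrt m}\Big),\qquad\epsilon_{ij}=\operatorname{sgn}\langle\xi_{ij},e_i\rangle.$$

For a fixed network $\phi$, there is an orthogonal projector $\Pi$ of rank at most $N$ such that each $\phi(x_{ij})$ depends on $\xi_{ij}$ only through $\Pi\xi_{ij}$. Given $\Pi\xi_{ij}$, the best predictor of $\epsilon_{ij}$ is $\operatorname{sgn}\langle\xi_{ij},\Pi e_i\rangle$. Sheppard's formula for the signs of correlated Gaussians gives

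$$\mathbb E[\epsilon_{ij}\operatorname{sgn}\phi(x_{ij})]\le\tfrac2\pi\arcsin|\Pi e_i|\le|\Pi e_i|.$$

Since $\sum_i|\Pi e_i|^2\le N$, the expected correlation of $\phi$ is at most $\sqrt{N/m}=1/4$.

Call $(i,j)$ *good* if $|\xi_{ij}|\le10\sqrt m$ and $|\langle\xi_{ij},e_i\rangle|\ge1/100$. This has probability at least $0.98$. By Markov's inequality and Lemma 6, we can fix a realization in which at least $7/8$ of the indices are good and (12) holds. Every network then has empirical correlation at most $3/8$.

By Lemma 7, the good points lie on a translate of a member of $\mathfrak M$. Apply Lemma 8 with $P(z)=z$. At every good point,

$$\epsilon_{ij}f(x_{ij})\ge\mu:=\frac{\mu_1\lambda_2}{1000\sqrt m}.$$

A network with uniform error less than $\mu$ would have empirical correlation at least $3/4$. Hence

$$\mathcal E(N,L,\infty)\ge\mu\ge c\,N^{-1/2-\gamma_1/d}\big(N^2L^2\log(NL)\big)^{-2/d}.\tag{13}$$

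*Step 3: the Hessian term.* Here we surround each prescribed point by a small Gaussian cloud. This lets us round the first layer, even though its weights are unrestricted. The use of noise to limit the capacity of composed classes appears, in a different setting, in [23].

Let $K_0$ be a large constant to be chosen. The constants below do not depend on it until (17). Put

$$m=\lceil K_0N\log(NL)\rceil,\quad n=mL^2,\quad t=mn,\quad n'=t^2,\quad q=m+2n,\quad\eta=\frac{\lambda_3}{10\sqrt q}.$$

Draw $\zeta_{ij}\in\{\pm n^{-1/2}\}^n$ and $\epsilon_{ij}\in\{\pm1\}$ independently and uniformly. Define

$$y_{ij}=\big(\lambda_1e_i,\ \tfrac12\lambda_2e_j,\ \tfrac12\lambda_2\zeta_{ij}\big)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^n,$$

so that $|y_{ij}|\le1$.

*(a) A bounded cubic form reproduces the signs.* Define a bilinear map $T:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ by

$$T(a,b)_i=\sum_j\epsilon_{ij}a_j\langle\zeta_{ij},b\rangle.$$

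Then $T(e_j,\zeta_{ij})_i=\epsilon_{ij}$. The coefficients of $T$ are independent signs times $n^{-1/2}$. For unit vectors $a,b,v$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle T(a,b),v\rangle|>5\big)\le2e^{-25n/2}.$$

Take $1/6$-nets of the three unit spheres, with at most $13^{3n}$ triples in all. The norm $|T|$ is at most twice the maximum over these triples. Hence $|T|\le10$ with probability greater than $1/2$.

*(b) Networks with a rounded first layer do not.* Let $\mathcal A$ be the set of $N\times q$ matrices with entries in $[-1,1]\cap\frac{\eta}{8q}\mathbb Z$. Let $\Sigma\subset\{\pm1\}^t$ consist of the vectors

$$\big(\operatorname{sgn}\Psi(p_{ijl},\tilde Ay_{ij})\big)_{i,j},\qquad l\in[n'],\ \tilde A\in\mathcal A,\ \Psi\in\mathcal F_{d+1+N}(N,L,\infty).$$

The set $\Sigma$ does not depend on $\epsilon$. Since $q/\eta\le t^C$, Lemma 6 and the Sauer–Shelah lemma give

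$$\log\#\Sigma\le C\big(Nq+N^2L^2\log(NL)\big)\log t\le Ct\Big(\frac{N\log t}m+\Big(\frac{N\log t}m\Big)^2\Big).$$

As $K_0\to\infty$, the ratio $N\log t/m$ tends to zero uniformly in $N$ and $L$. So $\log\#\Sigma\le t/16$ for large $K_0$. By Hoeffding's inequality,

$$\langle\sigma,\epsilon\rangle<t/2\qquad\text{for all }\sigma\in\Sigma,\tag{14}$$

except with probability at most $e^{t/16-t/8}<1/2$. Fix $\zeta$ and $\epsilon$ for which both (14) and $|T|\le10$ hold.

*(c) The manifold and the function.* Apply Lemma 8 with $z=(a,b)$ and $P(z)=T(a,b)/10$. We obtain $f$ with

$$f(p_{ijl},y_{ij})=\epsilon_{ij}\mu,\qquad\mu:=\mu_2\lambda_2^2/40\asymp m^{-\gamma_2/d}t^{-4/d}.\tag{15}$$

Since $m^2\le t$, we have $\mu\ge ct^{-5/d}$, whereas $\lambda_3\le Ct^{-6/d}$. Hence $\lambda_3\le\mu/2$ for large $K_0$.

For independent standard Gaussian vectors $\xi_{ijl}\in\mathbb R^q$, let $x_{ijl}=(p_{ijl},\,y_{ij}+\eta\xi_{ijl})$, with label $\epsilon_{ij}$. There are $t^3$ such points, and $\mathrm{vc}(d+1+q)\le Ct^2$. So Lemma 6 applies for large $K_0$.

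Call an index *good* if $|\xi_{ijl}|\le10\sqrt q$. As in Step 2, fix a realization in which at least $7/8$ of the indices are good and (12) holds. By Lemma 7, the good points lie on a translate of a member of $\mathfrak M$. Since $f$ is 1-Lipschitz, (15) gives $\epsilon_{ij}f(x_{ijl})\ge\mu-\lambda_3\ge\mu/2$ at these points.

*(d) Conclusion.* Suppose that a network $\phi$ has uniform error less than $\mu/2$ on this manifold. Its empirical correlation is then at least $3/4$, so its expected correlation is at least $5/8$.

Write $\phi(p,y)=\Psi(p,Ay)$, where $A\in\mathbb R^{N\times q}$ has orthonormal rows and $\Psi\in\mathcal F_{d+1+N}(N,L,\infty)$. With $\xi$ a standard Gaussian vector in $\mathbb R^N$, we obtain

$$\frac1{tn'}\sum_{i,j,l}\epsilon_{ij}\,\mathbb E\operatorname{sgn}\Psi(p_{ijl},Ay_{ij}+\eta\xi)\ge\frac58.\tag{16}$$

Choose $\tilde A\in\mathcal A$ with $|A-\tilde A|\le\eta/8$. By Pinsker's inequality, the laws of $Ay_{ij}+\eta\xi$ and $\tilde Ay_{ij}+\eta\xi$ have total variation distance at most $1/16$. So (16) holds with $\tilde A$ in place of $A$ and $1/2$ in place of $5/8$.

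Consequently, for some $l$ and some value of $\xi$,

$$\sum_{i,j}\epsilon_{ij}\operatorname{sgn}\Psi(p_{ijl},\tilde Ay_{ij}+\eta\xi)\ge t/2.$$

The shift $\eta\xi$ can be absorbed into the first bias of $\Psi$. This contradicts (14). Since $t=(mL)^2$, we conclude that

$$\mathcal E(N,L,\infty)\ge\mu/2\ge c\,(\log(NL))^{-10/d}\,N^{-\gamma_2/d}(NL)^{-8/d}.\tag{17}$$

Step 1, (13) and (17) together prove the theorem. □

## Appendix A. Proof of Lemma 5

Let $A$ have independent uniform entries $\pm k^{-1/2}$, and put $E=A^TA-I$. For fixed $a,b\in\mathbb R^D$, the variable $\langle Ea,b\rangle$ is the average of $k$ independent copies of the centered variable

$$\langle\sigma,a\rangle\langle\sigma,b\rangle-\langle a,b\rangle,$$

where $\sigma$ is a uniform sign vector. Let $p\ge2$. By the Cauchy–Schwarz and Khintchine inequalities, each copy has $L^p$ norm at most $Cp|a||b|$. Symmetrization and a second use of Khintchine's inequality give

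$$\big(\mathbb E|\langle Ea,b\rangle|^p\big)^{1/p}\le Cp^{3/2}k^{-1/2}|a||b|.\tag{A.1}$$

For one of the given pairs, let $Z(u)=\langle Ev(u),v'(u)\rangle$. On a cube $Q$ of side $h$, the Sobolev embedding $W^{1,d+1}\subset L^\infty$ and Hölder's inequality give, for $p\ge d+1$,

$$\sup_Q|Z|^p\le C^ph^{-d}\int_Q\Big(|Z|+h\sum_\nu|\partial_\nu Z|\Big)^p\,du,$$

with $C$ independent of $p$. We have $\partial_\nu Z=\langle E\partial_\nu v,v'\rangle+\langle Ev,\partial_\nu v'\rangle$, so (A.1) applies to every term. Summing over the $2^{Jd}$ cubes,

$$\big(\mathbb E\sup_u|Z|^p\big)^{1/p}\le C\,2^{Jd/p}\,p^{3/2}k^{-1/2}\|v\|_*\|v'\|_*.$$

Take $p=(d+1)(J+1)$. By Markov's inequality, the asserted bound, with a suitable constant, fails for this pair with probability at most $1/4$. Hence some $A$ satisfies it for all three pairs. □

## References

[1] D. Labate, J. Shi, Low dimensional approximation and generalization of multivariate functions on smooth manifolds using deep ReLU neural networks, Neural Networks 174 (2024).

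[2] U. Shaham, A. Cloninger, R. R. Coifman, Provable approximation properties for deep neural networks, Appl. Comput. Harmon. Anal. 44 (2018) 537–557.

[3] M. Chen, H. Jiang, W. Liao, T. Zhao, Nonparametric regression on low-dimensional manifolds using deep ReLU networks: Function approximation and statistical recovery, Inf. Inference 11 (2022) 1203–1253.

[4] J. Schmidt-Hieber, Deep ReLU network approximation of functions on a manifold, arXiv:1908.00695 (2019).

[5] R. Nakada, M. Imaizumi, Adaptive approximation and generalization of deep neural network with intrinsic dimensionality, J. Mach. Learn. Res. 21 (2020) 1–38.

[6] Y. Jiao, G. Shen, Y. Lin, J. Huang, Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors, Ann. Statist. 51 (2023) 691–716.

[7] T. Nagler, S. Langer, Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension, arXiv:2602.03539 (2026).

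[8] A. Eftekhari, M. B. Wakin, New analysis of manifold embeddings and signal recovery from compressive measurements, Appl. Comput. Harmon. Anal. 39 (2015) 67–109.

[9] J.-F. Cai, D. Li, J. Sun, K. Wang, Enhanced expressive power and fast training of neural networks by random projections, CSIAM Trans. Appl. Math. 2 (2021) 532–550.

[10] Z. Shen, H. Yang, S. Zhang, Deep network approximation characterized by number of neurons, Commun. Comput. Phys. 28 (2020) 1768–1811.

[11] Z. Shen, H. Yang, S. Zhang, Optimal approximation rate of ReLU networks in terms of width and depth, J. Math. Pures Appl. 157 (2022) 101–135.

[12] T. Nagler, Optimal approximation of smooth functions by ReLU neural networks, arXiv:2610.22693 (2026).

[13] H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418–491.

[14] J.-D. Boissonnat, A. Lieutier, M. Wintraecken, The reach, metric distortion, geodesic convexity and the variation of tangent spaces, J. Appl. Comput. Topol. 3 (2019) 29–58.

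[15] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103–114.

[16] J. Lu, Z. Shen, H. Yang, S. Zhang, Deep network approximation for smooth functions, SIAM J. Math. Anal. 53 (2021) 5465–5506.

[17] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, J. Mach. Learn. Res. 20 (2019) 1–17.

[18] D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, in: Conference on Learning Theory, 2018.

[19] C. Yun, S. Sra, A. Jadbabaie, Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity, in: Advances in Neural Information Processing Systems, 2019.

[20] D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, J. Comput. System Sci. 66 (2003) 671–687.

[21] M. Kohler, S. Langer, On the rate of convergence of fully connected deep neural network regression estimates, Ann. Statist. 49 (2021) 2231–2249.

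[22] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[23] A. Fathollah Pour, H. Ashtiani, Benefits of additive noise in composing classes with bounded capacity, in: Advances in Neural Information Processing Systems, 2022.
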